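# A Short Proof of Uniqueness and Local Lipschitz Continuity of the CLF-CBF-DCP Controller Away from the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of the theorem of Yi, Koga, Gavrea, and Atanasov on control synthesis by a differential complementarity problem (DCP). The theorem assumes a nondegenerate control Lyapunov function (CLF), a control barrier function (CBF) of relative degree one, and input directions of the correct sign. It states that, away from the origin, the two input magnitudes are unique, explicit, and locally Lipschitz when the problem data are. The original proof treats states where the input cannot affect the CLF as a separate regime. We instead reduce each complementarity constraint to one linear equation whose coefficient stays positive at those states. All three conclusions then follow by division. The same argument covers states where the CBF loses relative degree one, provided that the barrier inequality is strict there.

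## I. Introduction

Control Lyapunov functions [2] and control barrier functions [3] turn stability and safety requirements into inequalities that are affine in the input. A feedback law defined implicitly by such inequalities must be shown to be single-valued and regular enough to generate unique trajectories. Yi et al. [1] define a feedback through two complementarity constraints and establish these properties in their main theorem [1, Thm. 1]. The delicate point is that their formula divides by a quantity that may vanish.

Similar quotients occur in pointwise min-norm control [4]. Xu et al. [5, Thm. 2] prove local Lipschitz continuity of the min-norm CBF controller when the denominator never vanishes. Alyaseen et al. [6, Lemma IV.1] allow it to vanish and examine two regions and their common boundary. Ong et al. [7, Prop. 2] study an optimal-decay controller with a positive-part term in its denominator, and they too treat the zeros of the denominator separately. Cabral Muchacho et al. [8] relate complementarity and CBF controllers for constraints with nonzero normals. The closest work is the proof in [1] itself. It combines the $P$-matrix theorem [9, Thm. 3.3.7], forward substitution, and a neighborhood argument in each of two regimes.

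Our first contribution is a proof of [1, Thm. 1] with one regime. Write $r_\pm=\max(\pm r,0)$, and let $0\le p\perp s\ge0$ mean that $p,s\ge0$ and $ps=0$. For $a\ge0$ with $a+b_->0$, we show that

$$
0\le z\perp az-b\ge0\quad\Longleftrightarrow\quad z=\frac{b_+}{a+b_-}. \tag{1}
$$

The term $b_-$ is nonzero only when the numerator is zero, so it removes the singularity at $a=0$ without changing the solution. Two applications of (1) prove the theorem. We take the order of these applications from [1]. Describing complementary pairs by positive and negative parts is classical [10], [11], and the admissible region for $(a,b)$ is the one familiar from Sontag's formula [2]. What we add is the use of the orthogonality relation to make the denominator positive.

Our second contribution is a by-product. The relative degree assumption on the CBF, whose relaxation is left to future work in [1], can be replaced by strictness of the barrier inequality wherever the input does not affect the CBF.

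## II. Preliminaries

We study the system

$$
\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf G(\mathbf x)\mathbf u,\qquad \mathbf x\in\mathbb R^n,\ \mathbf u\in\mathbb R^m, \tag{2}
$$

with $\mathbf f,\mathbf G$ locally Lipschitz and $\mathbf f(\mathbf 0)=\mathbf 0$. Let $\mathcal D$ be an open connected neighborhood of the origin and put $\mathcal D_0=\mathcal D\setminus\{\mathbf 0\}$. We write $\mathcal L_{\mathbf f}V=\nabla V^\top\mathbf f$ and $\mathcal L_{\mathbf G}V=\nabla V^\top\mathbf G$, and usually omit the argument $\mathbf x$.

**Definition 1.** Let $V:\mathbb R^n\to\mathbb R$ be $C^1$ and positive definite, let $\alpha_l$ be of class $\mathcal K$, and set $F_l=\mathcal L_{\mathbf f}V+\alpha_l(V)$. We call $V$ a *CLF* if

$$
\inf_{\mathbf u\in\mathbb R^m}\,[F_l+\mathcal L_{\mathbf G}V\,\mathbf u]\le0\quad\text{on }\mathcal D_0. \tag{3}
$$

**Definition 2.** Let $h:\mathbb R^n\to\mathbb R$ be $C^1$ with $\{h\ge0\}\subset\mathcal D$, let $\alpha_h$ be of extended class $\mathcal K$, and set $F_h=\mathcal L_{\mathbf f}h+\alpha_h(h)$. We call $h$ a *CBF* if

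$$
\sup_{\mathbf u\in\mathbb R^m}\,[F_h+\mathcal L_{\mathbf G}h\,\mathbf u]\ge0\quad\text{on }\mathcal D. \tag{4}
$$

A CLF $V$ and a CBF $h$ are fixed from now on.

## III. Problem Statement

The standing assumption of [1] is the following.

**Assumption 1.** We have $h(\mathbf 0)>0$, and $\mathcal L_{\mathbf G}h$ has no zero in $\mathcal D$.

Given directions $\mathbf w_l,\mathbf w_h\in\mathbb R^m$, which may depend on the state, define

$$
a=-\mathcal L_{\mathbf G}V\,\mathbf w_l,\qquad c=\mathcal L_{\mathbf G}h\,\mathbf w_l,\qquad d=\mathcal L_{\mathbf G}h\,\mathbf w_h. \tag{5}
$$

In this notation, the DCP of [1] for the magnitudes $\bar u_l,\bar u_h$ is

$$
\dot{\mathbf x}=\mathbf f+\mathbf G\,[\mathbf w_l\bar u_l+\mathbf w_h\bar u_h], \tag{6a}
$$

$$
0\le\bar u_l\perp a\bar u_l-F_l\ge0, \tag{6b}
$$

$$
0\le\bar u_h\perp d\bar u_h+F_h+c\bar u_l\ge0. \tag{6c}
$$

**Problem.** Solve (6b)–(6c) by expressions that are valid on all of $\mathcal D_0$, including the zeros of $a$, and from which local Lipschitz continuity can be read off.

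## IV. Scalar Complementarity Problem

**Proposition 1.** *Let $a,b\in\mathbb R$ satisfy $a\ge0$ and $a+b_->0$. Then $0\le z\perp az-b\ge0$ has exactly one solution, namely $z=b_+/(a+b_-)$.*

*Proof.* Let $z$ be a solution. The numbers $az$ and $az-b$ are nonnegative, have product zero, and differ by $b$. Hence they are $b_+$ and $b_-$, respectively. Adding $az=b_+$ to the orthogonality relation $b_-z=0$ gives

$$
(a+b_-)z=b_+.
$$

Conversely, $z=b_+/(a+b_-)$ is nonnegative, and $b_-z=0$ because $b_+b_-=0$. Thus $az=b_+$, so $az-b=b_-$ is nonnegative and orthogonal to $z$. ∎

## V. CLF-CBF-DCP Controller

### A. Uniqueness and Regularity of the Solution

The Lipschitz conclusion needs regular data.

**Assumption 2.**

- (a) The gradients $\nabla V,\nabla h$ are locally Lipschitz on $\mathcal D_0$, and $\alpha_l,\alpha_h$ are locally Lipschitz.
- (b) The coefficients $a,c,d$ are locally Lipschitz on $\mathcal D_0$.

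Part (a) is Assumption 2 of [1]. Part (b) follows from (a) whenever $\mathbf w_l,\mathbf w_h$ are constant or locally Lipschitz. It is tacit in the statement of [1, Thm. 1], but it is an explicit hypothesis of [1, Prop. 3], from which that theorem is deduced. Section VI shows that the Lipschitz conclusion is false for arbitrary state-dependent directions.

**Theorem 1** ([1, Thm. 1]). *Let Assumption 1 hold, and suppose that on $\mathcal D_0$:*

- *(i) $\mathcal L_{\mathbf G}V\ne\mathbf 0$ wherever $F_l=0$;*
- *(ii) $a>0$ wherever $\mathcal L_{\mathbf G}V\ne\mathbf 0$;*
- *(iii) $d>0$.*

*Then (6b)–(6c) has exactly one solution at each $\mathbf x\in\mathcal D_0$, given by*

$$
\bar u_l=\begin{cases}F_l/a,&F_l\ge0,\\ 0,&F_l<0,\end{cases}
\qquad
\bar u_h=\left(-\frac{F_h+c\bar u_l}{d}\right)_+. \tag{7}
$$

*Under Assumption 2, both $\bar u_l$ and $\bar u_h$ are locally Lipschitz on $\mathcal D_0$.*

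*Proof.* By (5) and (ii), $a\ge0$, with equality only where $\mathcal L_{\mathbf G}V=\mathbf 0$. There, (3) and (i) give $F_l<0$. Hence $a+(F_l)_->0$ throughout $\mathcal D_0$. Since also $d>0$, Proposition 1 applied to (6b) and then to (6c) shows that these constraints are equivalent to

$$
\bar u_l=\frac{(F_l)_+}{a+(F_l)_-},\qquad
\bar u_h=\frac{b_+}{d+b_-},\qquad\text{where } b=-F_h-c\bar u_l. \tag{8}
$$

This is (7), because in each quotient the negative part vanishes unless the numerator does.

Under Assumption 2, the functions $F_l,F_h,a,c,d$ are locally Lipschitz on $\mathcal D_0$. Formula (8) combines them by sums, products, the maps $r\mapsto r_\pm$, and division by positive functions. Each of these operations preserves local Lipschitz continuity. ∎

*Remark.* If the directions are also locally Lipschitz, then so is the right-hand side of (6a) on $\mathcal D_0$. Closed-loop trajectories then exist locally and are unique while they remain in $\mathcal D_0$. As in [1, Thm. 1], nothing is asserted at the origin.

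### B. Relaxing the Relative Degree Assumption

Formula (8) does not need $d>0$. This gives an extension, which is not used in the proof above. Define the open set

$$
\mathcal R=\{\mathbf x\in\mathcal D_0:\ (F_l,\mathcal L_{\mathbf G}V)\ne\mathbf 0\ \text{ and }\ (F_h,\mathcal L_{\mathbf G}h)\ne\mathbf 0\}.
$$

The second condition is the one used for the min-norm controller in [6, Lemma IV.1].

**Proposition 2.** *Drop Assumption 1. Suppose that, on $\mathcal D_0$, $a>0$ wherever $\mathcal L_{\mathbf G}V\ne\mathbf 0$ and $d>0$ wherever $\mathcal L_{\mathbf G}h\ne\mathbf 0$. Then (6b)–(6c) has a unique solution at $\mathbf x\in\mathcal D_0$ if and only if $\mathbf x\in\mathcal R$. On $\mathcal R$, the solution is (8), and it is locally Lipschitz under Assumption 2.*

*Proof.* We have $a,d\ge0$. As before, $(F_l,\mathcal L_{\mathbf G}V)\ne\mathbf 0$ implies $a+(F_l)_->0$. Likewise, $(F_h,\mathcal L_{\mathbf G}h)\ne\mathbf 0$ implies $d+b_->0$ for every value of $\bar u_l$. Indeed, $d=0$ forces $\mathcal L_{\mathbf G}h=\mathbf 0$, so $c=0$, and (4) then gives $b=-F_h<0$. Proposition 1 therefore yields (8) on $\mathcal R$, and regularity follows as in Theorem 1.

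If either pair vanishes, the corresponding constraint reads $0\le z\perp0\ge0$ and admits every $z\ge0$. The other constraint either has the same form or is solvable by Proposition 1. Thus there are infinitely many solutions at each point of $\mathcal D_0\setminus\mathcal R$. ∎

## VI. Evaluation

We compare the proof above with the original one, which consists of [1, Prop. 3] and its application in [1, Thm. 1].

| Step | Proof in [1] | Present proof |
|---|---|---|
| Auxiliary result | Parametric $2\times2$ problem under two alternative hypotheses | One equivalence for real numbers |
| Uniqueness | $P$-matrix theorem for $a>0$, separate argument for $a=0$ | Division by a positive number |
| Regularity | A neighborhood and a local formula for each regime | Read from (8) on all of $\mathcal D_0$ |

The $P$-matrix theorem could be removed from the original proof, since forward substitution already gives uniqueness. The two regimes and their neighborhood arguments would remain, as similar ones do in [6], [7]. Formula (1) removes these as well. States with $\mathcal L_{\mathbf G}V=\mathbf 0$ enter only through the sign check that opens the proof of Theorem 1.

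Such states do occur under the hypotheses. On $\mathcal D=\mathbb R^2$, take

$$
\dot x_1=-x_1,\quad \dot x_2=x_2+u,\quad V=\tfrac12(x_1^2+x_2^2),\quad h=1-x_2,\quad \alpha_l(r)=\alpha_h(r)=r.
$$

Choose $w_h=-1$ and $w_l=-\gamma(\mathbf x)x_2$ with $\gamma>0$. Then $F_l=\tfrac12(3x_2^2-x_1^2)$, $a=\gamma x_2^2$, and $d=1$. Conditions (3), (4), and (i)–(iii) hold, as do Assumptions 1 and 2(a).

*Case 1: $\gamma=1$.* The usual quotient $(F_l)_+/a$ is $0/0$ along the $x_1$-axis. In contrast, (8) gives

$$
\bar u_l=\frac{(3x_2^2-x_1^2)_+}{2x_2^2+(x_1^2-3x_2^2)_+},
$$

whose denominator vanishes only at the origin.

*Case 2: $\gamma=1$ for $x_2<\tfrac12$ and $\gamma=2$ otherwise.* On the punctured $x_2$-axis we have $\bar u_l=3/(2\gamma)$, which jumps at $(0,\tfrac12)$. Hence Assumption 2(b) cannot simply be omitted, whatever the method of proof.

## VII. Conclusion

Adding the orthogonality relation to the equation $az=b_+$ turns a scalar complementarity constraint into $(a+b_-)z=b_+$. Under the hypotheses of [1, Thm. 1], the coefficient is positive for both constraints at every state in $\mathcal D_0$. One formula therefore gives uniqueness, the closed form, and, for locally Lipschitz data, local Lipschitz continuity.
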